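# WHAT THE CONVEX HULL IN THE CONSTRAINT QUALIFICATION BUYS: SHARP BOUNDS FOR PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's 1985 rules for normal cones assume a constraint qualification stated with Clarke's convex cone. They are known to remain true with the smaller cone of limiting normals. We determine what this weakening costs when a system $Ax\in D$, with $A$ linear and $D$ an arbitrary closed set, is to be solved by means of projections on $D$. Under the limiting qualification with constant $\theta\le 1/30$, examples in dimension $O(\theta^{-2})$ show that no method, randomized or not, can guarantee a local rate better than $1-72\theta^2$ per projection. If the original qualification holds at all solutions near a given one, a deterministic method converges locally R-superlinearly. Finally, suppose the qualification is imposed on sums of $k$ normals throughout a sufficiently large ball. The number of projections that randomized methods need to reduce the residual by a factor $\varepsilon$ within that ball, in the worst case over all dimensions, is then of exact order $\big(\frac1{k\theta^2}+\frac1\theta\big)\log\frac1\varepsilon$, for small $\theta$ and $\varepsilon\le\theta^3$.

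## 1. INTRODUCTION

In 1985, Rockafellar [13] derived a calculus for the subgradients of lower semicontinuous functions and the normals to closed sets. Its rules rest on one kind of hypothesis, which forbids cancellation among Clarke normals or singular subgradients. The best known improvement, due chiefly to Mordukhovich, omits the convex hull from Clarke's construction. The hypothesis becomes weaker and the rules still hold; see [8] and [14, Chapters 6 and 10].

This paper shows how far that improvement extends. Either form of the hypothesis guarantees that a nearly feasible point has a feasible point close to it. We prove that they differ sharply in how fast such a point can be found, and we determine the effect of each intermediate amount of convexification.

We first fix the notation, which follows [13]. Let $D\subset R^d$ be closed. A vector $y$ is a *proximal normal* to $D$ at $p$ if $p$ is a point of $D$ nearest to $p+ty$ for some $t>0$. The limits of proximal normals at points tending to $\bar p$ form the *limiting normal cone* $\hat N_D(\bar p)$. *Clarke's normal cone* is $N_D(\bar p)=\operatorname{cl}\operatorname{co}\hat N_D(\bar p)$. We study the system
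$$Ax\in D,\qquad A:R^n\to R^d\ \text{linear},\quad \|A\|\le1,\tag{1.1}$$
with *residual* $r(x)=\operatorname{dist}(Ax,D)$. At a solution $\bar x$, the qualification of [13, corollary 7.1.3] reads
$$\text{no nonzero } y\in N_D(A\bar x)\text{ satisfies }A^*y=0.\tag{1.2}$$
Intersections are included: take $D=m^{-1/2}(C_1\times\dots\times C_m)$ and $Ax=m^{-1/2}(x,\dots,x)$. Then (1.2) is the qualification of [13, corollary 8.1.1], and a projection on $D$ consists of one projection on each $C_i$.

For $k=1,2,\dots$, let $\theta_k(\bar x)$ be the largest $\theta\in[0,1]$ such that
$$|A^*(y_1+\dots+y_k)|\ge\theta\,|y_1+\dots+y_k|\tag{1.3}$$
for all $y_1,\dots,y_k\in\hat N_D(A\bar x)$. For $k=\infty$ we allow any finite number of terms. Thus $\theta_1\ge\theta_2\ge\dots\ge\theta_\infty$. The *limiting qualification* is $\theta_1(\bar x)>0$, and (1.2) is equivalent to $\theta_\infty(\bar x)>0$.

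A *projection method* is given $A$ and a starting point $x_0$. It learns about $D$ only by naming points of $R^d$, called queries, and receiving a nearest point of $D$ to each. The queries may lie anywhere. The method may store all answers, make arbitrary Borel computations, and use random numbers. Its output after $N$ answers is denoted by $x_N$. Our upper bounds hold for every measurable choice among nearest points. In the lower bounds that choice is part of the example.

The simplest method repeats the step
$$x\mapsto x-A^*(Ax-p),\qquad p\text{ a point of }D\text{ nearest to }Ax.\tag{1.4}$$
In the product case this is the method of averaged projections. Lewis, Luke and Malick [7] showed that it converges locally for arbitrary closed sets under the limiting qualification, at a rate of the form $1-c\theta_1^2$. Drusvyatskiy, Ioffe and Lewis [4] did the same for alternating projections. The faster methods known to us require convexity, smoothness, super-regularity or semismoothness [3, 6, 9, 11, 12].

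Section 3 shows that under the limiting qualification alone, no projection method improves on the rate $1-c\theta_1^2$ except in the constant. Section 4 shows that (1.2) permits superlinear convergence with no regularity of $D$. Sections 5 and 6 give matching bounds, uniform in the dimension, for every $k$. They show that the full square-root acceleration requires (1.3) for sums of about $1/\theta$ normals, and that longer sums add nothing.

## 2. TECHNICAL PRELIMINARIES

Since $\|A\|\le1$, every $y\in R^d$ satisfies
$$|y-AA^*y|^2\le|y|^2-|A^*y|^2.\tag{2.1}$$

The multifunction $N_D$ need not have closed graph [13, Section 4], so (1.2) need not persist near $\bar x$. The following substitute will be enough.

**PROPOSITION 2.1.** *Let $\bar x$ solve (1.1) and let $\eta>0$. Every proximal normal $y$ at a point of $D$ sufficiently near $A\bar x$ satisfies $\operatorname{dist}(y,\hat N_D(A\bar x))\le\eta|y|$. If $\theta_k(\bar x)\ge\theta>0$, then any $k$ proximal normals at points sufficiently near $A\bar x$ satisfy*
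$$\Big|A^*\sum y_i\Big|\ge\theta\Big|\sum y_i\Big|-\frac\theta{50}\sum|y_i|.\tag{2.2}$$

*Proof.* The first assertion follows from the definition of $\hat N_D$ and the compactness of the unit sphere. For the second, take $\eta=\theta/100$ and apply (1.3) to vectors of $\hat N_D(A\bar x)$ nearest to the $y_i$. Passing back to the $y_i$ changes each side by at most $\eta\sum|y_i|$. ■

**PROPOSITION 2.2.** *Suppose $\theta_\infty(\bar x)\ge1/M$. For every $u\in R^d$ there is an $h$ with $|h|\le M|u|$ such that $y\cdot(u+Ah)\le0$ for all $y\in N_D(A\bar x)$.*

*Proof.* Otherwise the compact convex set $\{u+Ah:|h|\le M|u|\}$ can be strictly separated from the polar of $N_D(A\bar x)$. This gives a unit vector $y\in N_D(A\bar x)$ with $y\cdot u>M|u|\,|A^*y|\ge|u|$, which is impossible. ■

We also use a standard fact. If $u$ is uniformly distributed on the unit sphere of an $m$-dimensional subspace and $\omega$ is a fixed vector, then
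$$E(\omega\cdot u)^2\le|\omega|^2/m,\qquad E\,e^{\omega\cdot u}\le e^{|\omega|^2/2m}.\tag{2.3}$$
Indeed, the odd moments of $\omega\cdot u$ vanish, and the moment of order $2j$ is at most $(2j-1)!!\,|\omega|^{2j}/m^j$.

## 3. BASIC LOWER BOUND FOR LIMITING NORMALS

The example is a thin double horn which follows a random path down to a hyperplane and meets it only at the tip.

**THEOREM 3.1.** *Let $0<\theta\le1/30$, $n=1001\lceil(3\theta)^{-2}\rceil$, and $Ax=(x,0)\in R^n\times R$. There are a random compact set $D\subset R^{n+1}$ and random points $c(0),c(1),\dots$, converging to a point $\bar x$ and different from it, with the following properties.*

(a) *The point $\bar x$ is the only solution of (1.1), and $\theta_1(\bar x)\ge\theta$.*

(b) *For every projection method, every $j$ and every $N$, the run started at $x_0=c(j)$ satisfies*
$$r(x_N)\ge(1-72\theta^2)^{N+1}\,r(x_0)\tag{3.1}$$
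*with probability at least $1-e^{-N/2}$.*

*Remark 3.1.* The closest earlier bound we know is that of Yue, Fang and Lin [16], which rules out acceleration of first-order methods under the Polyak–Łojasiewicz inequality. It belongs to the line of work on stationary points in [2]; see [18] for a recent bound of that kind which counts projections. In [16] the oracle is local and the dimension grows with the accuracy. Here each answer solves a global problem, and one set in a fixed dimension serves for all $N$. Hiding a solution at the end of a random path is an idea of Aldous [1].

*Proof of theorem 3.1.* Put
$$\sigma=3\theta,\quad q=1-4\sigma^2,\quad W=\lceil\sigma^{-2}\rceil,\quad a_i=q^i,\quad \ell_i=4\sigma a_{i-1}=(a_{i-1}-a_i)/\sigma .$$
Then $q^W\le e^{-4}<1/50$, and
$$2(a_{i-1}^2-a_i^2)\le\ell_i^2\le4(a_{i-1}^2-a_i^2).\tag{3.2}$$
Choose $u_1,u_2,\dots\in R^n$ successively, each uniformly among the unit vectors orthogonal to the preceding $W-1$ (or to all preceding ones, if there are fewer). Any $W$ consecutive vectors are orthonormal.

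Set $c(j)=\sum_{i\le j}\ell_iu_i$ and $a(j)=a_j$, and interpolate linearly between integers. Set $c(\infty)=\bar x=\sum_i\ell_iu_i$, $a(\infty)=0$, and $\gamma(s)=(c(s),a(s))$. Let $D$ be the union of the closed balls with centers $(c(s),\pm a(s))$ and radii $a(s)/2$, for $0\le s\le\infty$. It is compact and meets $R^n\times\{0\}$ only at $(\bar x,0)$.

For a query $z=(x,t)$, define
$$\psi(s)=|(x,|t|)-\gamma(s)|-a(s)/2,$$
and let $s^*$ be the least minimizer of $\psi$ on $[0,\infty]$. The answer is the nearest point of the ball with parameter $s^*$, the upper one if $t\ge0$ and the lower one otherwise. This is a point of $D$ nearest to $z$.

*Step 1: the qualification.* Let $(\xi,\tau)$ be a unit proximal normal at a point $p$ near $(\bar x,0)$. Choose $\lambda>0$ so that $p$ is nearest to $z=p+\lambda(\xi,\tau)$. By symmetry we may suppose that $p$ lies in an upper ball, with parameter $s>0$. Then $z-\gamma(s)$ is a positive multiple of $(\xi,\tau)$, and $s$ minimizes $|z-\gamma(\cdot)|-a(\cdot)/2$.

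If $s<\infty$, the path leaves $\gamma(s)$ forward in a direction $(u,-\sigma)$ and backward in a direction $(-u',\sigma)$, where $|u|=|u'|=1$. The two one-sided derivatives give
$$-\xi\cdot u+\sigma\tau+\sigma/2\ge0,\qquad \xi\cdot u'-\sigma\tau-\sigma/2\ge0 .$$
Hence $|\xi|\ge\sigma(|\tau|-1/2)$.

If $s=\infty$, test the proximal normal against the points $(c(s'),\pm a(s'))\in D$ as $s'\to\infty$. Since $|c(s')-\bar x|\le a(s')/\sigma$, we get $|\xi|\ge\sigma|\tau|$.

In both cases $|\xi|\ge\sigma/3$, because $|\xi|^2+\tau^2=1$ and $\sigma\le1/10$. This inequality passes to limits and proves (a).

*Step 2: the shape of the path.* By orthogonality and (3.2), $|c(s)-c(j)|\le2a_j$ for $j\le s\le j+W$. Summing over successive blocks of length $W$ gives
$$|c(s)-c(j+W)|\le2a_j/49\quad\text{for }s\ge j+W.\tag{3.3}$$
We claim that
$$|c(s)-c(j)|^2\ge a_j^2-a(s)^2\quad\text{for }s\ge j+1.\tag{3.4}$$
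For $s\le j+W$ the left side is at least $2(a_j^2-a_{\lfloor s\rfloor}^2)$. This is at least $a_j^2-a_{\lfloor s\rfloor+1}^2$, since the differences $a_{i-1}^2-a_i^2$ decrease. For $s>j+W$, combine $|c(j+W)-c(j)|\ge1.4\,a_j$ with (3.3). This proves (3.4), and in particular $c(j)\ne\bar x$.

*Step 3: a query that reaches far ahead must point along the path.* Fix a query $(x,t)$, where we may assume $t\ge0$. Let $\omega_j$ be the unit vector along $x-c(j)$, or $0$ if $x=c(j)$. We claim that
$$s^*\ge j+1\quad\Longrightarrow\quad\omega_j\cdot(c(s^*)-c(j))>\tfrac14(a_j-a(s^*)).\tag{3.5}$$
Write $\Delta=a_j-a(s^*)$ and $\Lambda=|(x,t)-\gamma(j)|\ge|x-c(j)|$. Expanding the square and using (3.4) and $t\ge0$, we obtain
$$|(x,t)-\gamma(s^*)|^2\ge\Lambda^2-2(x-c(j))\cdot(c(s^*)-c(j)).$$
If (3.5) failed, the right side would be at least $\Lambda(\Lambda-\Delta/2)$. Then $|(x,t)-\gamma(s^*)|\ge\Lambda-\Delta/2$, which says that $\psi(s^*)\ge\psi(j)$. This contradicts the choice of $s^*$ as the least minimizer.

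*Step 4: this is unlikely.* Suppose the query depends only on $u_1,\dots,u_j$. For $1\le m\le W$, let $B(j,m)$ be the event
$$\omega_j\cdot(c(j+m)-c(j))>\tfrac15(a_j-a_{j+m}).$$
It says that $\sum\ell_i\,\omega_j\cdot u_i>\frac\sigma5\sum\ell_i$, with sums over $j<i\le j+m$. Given its predecessors, each $u_i$ is uniform on the sphere of a subspace of dimension greater than $1000W$. Also
$$\frac{(\sum\ell_i)^2}{\sum\ell_i^2}\ge1+q+\dots+q^{m-1}\ge\frac mW\cdot\frac{1-q^W}{1-q}\ge\frac m5 .$$
Repeated use of (2.3) and Chernoff's bound therefore give
$$P\big(B(j,m)\mid u_1,\dots,u_j\big)\le\exp\Big(-20W\sigma^2\frac{(\sum\ell_i)^2}{\sum\ell_i^2}\Big)\le e^{-4m}.\tag{3.6}$$

For any $m\ge2$, write $m=bW+m'$ with $1\le m'\le W$. Let $H(j,m)$ be the intersection of the events $B(j+iW,W)$ for $0\le i<b$ and, if $m'\ge2$, of the event $B(j+bW,m'-1)\cup B(j+bW,m')$. It depends only on $u_1,\dots,u_{j+m}$. By (3.6), its conditional probability given $u_1,\dots,u_j$ is at most
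$$\pi(m):=2e^{-4(m-1)}.$$

If $\lceil s^*\rceil=j+m$, then $H(j,m)$ occurs. For the full blocks this follows from (3.5) and (3.3), since $(\frac14-\frac15)\frac{49}{50}>\frac2{49}$. For the last block, both sides of the inequality in (3.5) are affine in $s^*$ between consecutive integers, so it holds at one of the two endpoints. If $s^*=\infty$, all the events $B(j+iW,W)$ occur, and this has probability zero.

*Step 5: counting the possible runs.* Condition on the method's random numbers. Put $J_0=j$ and $J_i=\max\{J_{i-1},\lceil s_i^*\rceil\}$, where $s_i^*$ belongs to the $i$th query.

Fix integers $m_1,\dots,m_N\ge0$ and set $j_i=j+m_1+\dots+m_i$. Consider an auxiliary run in which the $i$th query is answered by minimizing $\psi$ over $[0,j_i]$ only. Its $i$th query depends only on $u_1,\dots,u_{j_{i-1}}$.

On the event that $J_i=j_i$ for all $i\le N$, the auxiliary and true runs coincide. So $H(j_{i-1},m_i)$ occurs for the $i$th auxiliary query whenever $m_i\ge2$. By successive conditioning, this event has probability at most $\prod\pi(m_i)$, where $\pi(0)=\pi(1)=1$. The same argument, applied to a first infinite $J_i$, shows that all $J_i$ are finite almost surely. Hence
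$$E\,e^{J_N-j}\le\Big(\sum_{m\ge0}\pi(m)e^m\Big)^N\le e^{3N/2},\qquad P(J_N>j+2N)\le e^{-N/2}.$$

Now treat $Ax_N$ as query number $N+1$. For this query $t=0$, so $r(x_N)=\psi(s^*)\ge a(s^*)/2\ge a(J_{N+1})/2$. On the other hand $r(x_0)\le a_j/2$. With probability at least $1-e^{-N/2}$ we thus have $r(x_N)\ge q^{2N+2}r(x_0)$. Since $q^2\ge1-72\theta^2$, (3.1) follows. ■

**COROLLARY 3.1.1.** *Let $\theta$, $n$ and $A$ be as in theorem 3.1. For every projection method there is a compact set $D$ for which (1.1) has a unique solution $\bar x$, with $\theta_1(\bar x)\ge\theta$, and there are starting points arbitrarily near $\bar x$ from which, almost surely,*
$$\liminf_{N\to\infty}|x_N-\bar x|^{1/N}\ge1-72\theta^2 .$$

*Proof.* We have $|x_N-\bar x|\ge r(x_N)$. Apply the Borel–Cantelli lemma to (3.1) for each $j$, and then use Fubini's theorem to fix $D$. ■

## 4. SUPERLINEAR CONVERGENCE IN THE CONVEXIFIED CASE

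Under (1.2) the obstruction of Section 3 disappears, however irregular the set may be.

**THEOREM 4.1.** *There is a deterministic projection method with the following properties. Let $D$ be closed, and let $\bar x$ solve (1.1) with $\theta_1(\bar x)>0$. From every $x_0$ sufficiently near $\bar x$, the iterates converge to a solution $x^*$, and $|x^*-\bar x|=O(|x_0-\bar x|)$. Moreover:*

(a) *If (1.2) holds at $x^*$, then $|x_N-x^*|^{1/N}\to0$.*

(b) *If (1.2) holds at $\bar x$ and $\lambda>0$, then $\limsup|x_N-x^*|^{1/N}\le\lambda$ for all $x_0$ in a neighborhood of $\bar x$ depending on $\lambda$.*

*Remark 4.1.* Pang obtained superlinear convergence by storing the half-spaces that projections produce, for convex sets [11] and for super-regular sets [12]. The storing of normals and the appeal to compactness of the sphere below come from that work. Charisopoulos and Davis [3] obtain superlinear convergence under a semismoothness hypothesis, which covers semialgebraic sets. For an arbitrary closed set the half-spaces need not contain the set even approximately. We instead use the normals to approximate the Clarke tangent cone, and after an unsuccessful step we search the step itself for a missing normal.

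*Proof of theorem 4.1.* The method keeps a point $x$, a point $p\in D$ nearest to $Ax$, the vector $u=Ax-p$, and $r=|u|$. It stops if $r=0$. For each level $m\ge1$ it also keeps a list $Y_m$ of unit vectors and a queue $Q_m$ of points, both initially empty. Put
$$M_m=2^m,\qquad\eta_m=2^{-4^m},\qquad I_m=\big((M_m+1)/\eta_m\big)^2.$$
At step $N=1,2,\dots$, let $2^m$ be the largest power of $2$ dividing $N$.

(i) If $m=0$, perform (1.4).

(ii) If $m\ge1$ and $Q_m\ne\emptyset$, remove a point $z$ from $Q_m$ and obtain a nearest point $p'$. If $p'\ne z$, add $(z-p')/|z-p'|$ to $Y_m$.

(iii) If $m\ge1$ and $Q_m=\emptyset$, let $h$ be the shortest vector with
$$|h|\le M_mr,\qquad y\cdot(u+Ah)\le\eta_mr\quad\text{for all }y\in Y_m.\tag{4.1}$$
If there is none, empty $Y_m$ and take $h=0$. If $r(x+h)\le3\eta_mr$, replace $x$ by $x+h$. Otherwise call the step a *failure*, and put into $Q_m$ the points $p+(i/I_m)w$ for $0<i<I_m$, where $w=u+Ah$.

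Each step uses one projection, and the residual never increases. The extra projection needed at the start does not affect the assertions. Write $r_N=r(x_N)$.

We first prove convergence. By proposition 2.1 and (2.1), there are $\delta>0$ and $\beta\in(0,1)$ such that (i) multiplies the residual by at most $\beta^2$ whenever $|x-\bar x|\le\delta$. So $r_N\le\beta^Nr_0$ while the iterates remain in this ball. Step $N$ moves $x$ by at most $Nr_{N-1}$, and $r_0\le|x_0-\bar x|$. Put $K=\sum_NN\beta^{N-1}$. If $(1+K)|x_0-\bar x|\le\delta$, induction shows that the iterates remain in the ball. They converge to a solution $x^*$, and
$$|x_N-x^*|\le\sum_{i>N}i\,r_{i-1}.\tag{4.2}$$

Points queued at step $N$ have their nearest points within $(2N+3)r_{N-1}$ of $Ax_{N-1}$. These nearest points therefore tend to $Ax^*$ as $N\to\infty$, and they all lie within $(1+6K)|x_0-\bar x|$ of $A\bar x$.

Next fix $m$, and drop it from the notation. We claim that the queue created by a failure yields a vector $y$ with $y\cdot w>2\eta r$. Suppose not, and put $\varphi_i=\operatorname{dist}(p+(i/I)w,D)$, so that $\varphi_0=0$. Comparing with the nearest point belonging to index $i$, we get
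$$\varphi_{i+1}^2\le(\varphi_i+2\eta r/I)^2+|w|^2/I^2 .$$
By induction and the triangle inequality, $\varphi_i\le2\eta ri/I+\sqrt i\,|w|/I$. Since $|w|\le(M+1)r$, this gives $r(x+h)=\varphi_I\le3\eta r$, contrary to failure.

By (4.1), the vector $y$ just found is at distance more than $\eta/(M+1)$ from every vector that was in $Y$ when the failure occurred. The unit sphere is compact. So if $Y$ is emptied only finitely often, level $m$ has only finitely many failures.

Now suppose there is a solution $\tilde x$ with $\theta_\infty(\tilde x)\ge1/M$ such that all vectors coming from sufficiently late queues lie within $\eta/(M+1)$ of $N_D(A\tilde x)$. If $Y$ is emptied at a late step, it afterwards contains only such vectors. Then the vector $h$ of proposition 2.2 always satisfies (4.1), and $Y$ is never emptied again. Hence every late step of level $m$ is of type (iii) and succeeds. These steps occur once in every $2^{m+1}$, so
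$$\limsup r_N^{1/N}\le(3\eta_m)^{1/2^{m+1}}.\tag{4.3}$$
By (4.2) the same bound holds for $|x_N-x^*|^{1/N}$. The right side of (4.3) tends to $0$ as $m\to\infty$.

In case (a), proposition 2.1 shows that the supposition holds with $\tilde x=x^*$ for every large $m$. In case (b), fix $m$ with $1/M_m\le\theta_\infty(\bar x)$ and with the right side of (4.3) at most $\lambda$. The supposition then holds with $\tilde x=\bar x$ when $x_0$ is near enough to $\bar x$. ■

**COROLLARY 4.1.1.** *Suppose (1.2) holds at $\bar x$ and at all nearby solutions. (It is enough that (1.2) hold at $\bar x$ with $N_D(A\bar x)$ pointed.) Then the method converges R-superlinearly from every starting point sufficiently near $\bar x$.*

*Proof.* Apply (a). In the pointed case the graph of $N_D$ is closed at $A\bar x$, by [13, proposition 2.2] applied to the indicator of $D$, so (1.2) persists. ■

## 5. RATES INDEPENDENT OF THE DIMENSION

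Theorem 4.1 does not say when the fast convergence begins. We turn to bounds that hold from the start and in every dimension. The next result uses (1.3) only in the approximate form (2.2).

**THEOREM 5.1.** *Let $k\in\{1,2,\dots,\infty\}$, $0<\theta\le1$, $0<\varepsilon\le1/2$ and $R\ge2000/\theta$. Suppose that $D$ is closed, that $r(0)\le1$, and that (2.2) holds for any $k$ proximal normals at points of $D$ of norm at most $R$. A randomized projection method, given $k,\theta,\varepsilon,R$, finds with probability at least $3/4$ a point $x$ with*
$$|x|\le R,\qquad r(x)\le\varepsilon.\tag{5.1}$$
*It uses at most*
$$C\Big(\frac1{k\theta^2}+\frac1\theta\Big)\log\frac1\varepsilon\tag{5.2}$$
*projections, where $C$ is an absolute constant.*

*Remark 5.1.* For $k=1$ this is the order obtained in [4, 7]. For $k\ge1/\theta$ it is the accelerated order known for subspaces and smooth manifolds [6], and for convex problems through restarted gradient methods [9]. Exponentially distributed momentum steps were used by Even et al. [5]. Zhang and Cutkosky [17] used identity (5.4) below in nonconvex problems. The additional device here is to shift $D$ by half the current residual vector. This keeps successive normals aligned unless the residual has already decreased.

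*Proof of theorem 5.1.* Let $T=\min\{k,\lfloor1/\theta\rfloor\}$. The method starts at $0$ and works in phases. It gives up if a phase ends at a point of norm greater than $R/2$.

A phase begins with a point $x^0$, a point $p^0\in D$ nearest to $Ax^0$, and $r=r(x^0)\in(0,1]$. Put $b=(Ax^0-p^0)/2$, $\rho=|b|=r/2$ and $v^0=0$. For $i=1,\dots,T$, draw an independent exponential variable $s_i$ of mean $1$. Set $\tilde x^i=x^{i-1}+s_iv^{i-1}$, obtain a point $p^i\in D$ nearest to $A\tilde x^i-b$, and put
$$y^i=A\tilde x^i-b-p^i,\qquad x^i=\tilde x^i-A^*y^i,\qquad v^i=v^{i-1}-A^*y^i.\tag{5.3}$$
The phase ends at whichever of $x^0,\dots,x^T$ has the least residual, which we call $r_+$. It uses $2T$ projections. Expectations below are conditional on the start of the phase. All moments are finite, because the vectors involved grow at most polynomially in the $s_i$.

Put $w^i=Ax^i-b-p^i$, so that $w^0=b$ and $w^i=y^i-AA^*y^i$ for $i\ge1$. Condition on the first $i-1$ steps and consider the locally Lipschitz function
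$$\varphi(s)=\operatorname{dist}\big(A(x^{i-1}+sv^{i-1})-b,\,D\big)^2 .$$
Integration by parts gives
$$E[\varphi(s_i)-\varphi'(s_i)]=\varphi(0)\le|w^{i-1}|^2.\tag{5.4}$$
The squared distance to the single point $p^i$ majorizes $\varphi$ and equals it at $s_i$. Hence $\varphi'(s_i)=2A^*y^i\cdot v^{i-1}$ almost surely. By (2.1),
$$|w^i|^2+|v^i|^2\le\varphi(s_i)-\varphi'(s_i)+|v^{i-1}|^2 .$$
It follows by induction that $E(|w^i|^2+|v^i|^2)\le\rho^2$.

Let $\Gamma=r^2-E\,r_+^2$. Since
$$r_+^2\le|w^i+b|^2=2|w^i|^2+2\rho^2-|w^i-b|^2,$$
we obtain
$$2E|v^i|^2+E|w^i-b|^2\le\Gamma\qquad(0\le i\le T).\tag{5.5}$$

To locate the points involved, define
$$Z=\sum_{i=1}^T\big(s_i|v^{i-1}|+|v^i|+|w^i-b|\big).$$
By (5.5), $EZ\le3T\sqrt\Gamma\le3Tr$. The identities
$$x^i-x^0=v^i+\sum_{j\le i}s_jv^{j-1},\qquad p^i-p^0=A(x^i-x^0)-(w^i-b)$$
show that $|x^i-x^0|\le Z$ and $|p^i-p^0|\le Z$.

With probability at least $1/2$ we have $Z\le6Tr$. On this event $|p^i|\le R/2+1+6/\theta\le R$, so (2.2) applies to the proximal normals $y^1,\dots,y^T$. Also $y^i=w^i+A(v^{i-1}-v^i)$, whence $\sum|y^i|\le T\rho+2Z\le25T\rho$. With $S=\sum y^i$ we have $v^T=-A^*S$, and (2.2) gives
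$$|S|\le|v^T|/\theta+T\rho/2.$$
By (2.1), $|\sum_{i\ge1}w^i|\le|S|$. Therefore, on this event,
$$T\rho/2\le|v^T|/\theta+\sum_{i=1}^T|w^i-b|.$$
Taking expectations and using (5.5), we find $T\rho/4\le(1/\theta+T)\sqrt\Gamma\le2\sqrt\Gamma/\theta$. Thus $\sqrt\Gamma\ge T\theta r/16$, and consequently
$$E\,r_+^2\le\Big(1-\frac{T^2\theta^2}{256}\Big)r^2,\qquad EZ\le\frac{48\,\Gamma}{\theta r}\le\frac{96}\theta E(r-r_+).\tag{5.6}$$

The second inequality telescopes over the phases, so the expected sum of their displacements is at most $96/\theta$. The method therefore gives up with probability at most $192/(\theta R)<1/8$. Run $\lceil256(T\theta)^{-2}\log(8/\varepsilon^2)\rceil$ phases. By the first inequality in (5.6), the probability of completing them with residual greater than $\varepsilon$ is at most $1/8$. Since $1/T\le1/k+2\theta$, the number of projections is bounded by (5.2). ■

**COROLLARY 5.1.1.** *Let $D$ be closed and $\theta_k(\bar x)\ge\theta>0$. There is a neighborhood of $\bar x$, independent of $\varepsilon\in(0,1/2]$, from every point of which the method reduces the residual by the factor $\varepsilon$ within the bound (5.2), with probability at least $3/4$. In particular, under (1.2), $O(\theta_\infty(\bar x)^{-1}\log(1/\varepsilon))$ projections suffice.*

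*Proof.* Move $x_0$ to the origin and rescale so that $r(x_0)=1$. With $R=2000/\theta$, the ball in theorem 5.1 corresponds to the ball of radius $Rr(x_0)$ about $Ax_0$. For $x_0$ near $\bar x$, proposition 2.1 applies throughout this ball. ■

## 6. MATCHING LOWER BOUNDS FOR EVERY ORDER

The bound (5.2) cannot be improved for any $k$, even when the exact inequality (1.3) is assumed.

**THEOREM 6.1.** *Let $k\in\{1,2,\dots,\infty\}$, $0<\theta\le1/300$, $0<\varepsilon\le\theta^3$ and $0<R<\infty$. Let $n$ be sufficiently large and $Ax=(x,0)\in R^n\times R^n$. There is a random closed set $D$ such that $r(0)\le1$ and (1.3) holds for any $k$ proximal normals at points of norm at most $R$, with the following property. Every projection method started at $0$ that uses fewer than*
$$\frac1{1024}\Big(\frac1{k\theta^2}+\frac1\theta\Big)\log\frac1\varepsilon\tag{6.1}$$
*projections achieves (5.1) with probability at most $1/4$.*

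*Remark 6.1.* Concealing a chain of coordinates by a random rotation is a standard technique [2, 10, 15]. The example for $k>1/\theta$ adapts the classical linear chain, split into odd and even links as in [15], and is included for completeness. The new example is the one for $k\le1/\theta$. It needs only $\varepsilon\le1/3$.

*Proof of theorem 6.1.* Given $\delta>0$, call $(z,z')\in R^M\times R^M$ *$j$-small* if $|z_i|\le\delta$ and $|z_i'|\le\delta$ for all $i\ge j$. Call a closed set $D_0\subset R^M\times R^M$ a *chain of length $L\le M$* if the following two conditions hold.

(C1) For $j\le L$ and $j$-small $(z,z')$, the displacements from $(z,z')$ to its nearest points vanish in the coordinates of index greater than $j$. Among $j$-small points, the set of these displacements depends only on the coordinates of index at most $j$.

(C2) If $(z,0)$ is $L$-small, then $\operatorname{dist}((z,0),D_0)>\varepsilon$.

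*Reduction to chains.* Let $U$ be a uniformly random $n\times M$ matrix with orthonormal columns $u_1,\dots,u_M$. Given a chain, put
$$D=\{(x,x'):(U^*x,U^*x')\in D_0\}\ \cup\ \{(x,x'):|(x,x')|\ge R+2\}.$$
A query in the second set is its own answer. For any other query, form one candidate from the lexicographically least optimal displacement for $D_0$, and another from a fixed choice of nearest point in the second set. Return the nearer candidate, or the first in case of a tie.

Consider a method using $L-1$ projections, and regard $A$ times its output as query number $L$. Define an auxiliary run as follows. In answering the $j$th query, replace the coordinates of $(U^*x,U^*x')$ of index greater than $j$ by zero, and retain only the first $j$ coordinates of the displacement.

The $j$th auxiliary query depends only on $u_1,\dots,u_{j-1}$ and the method's random numbers. Given these, each later column is uniform on the sphere of a subspace of dimension greater than $n-M$. By (2.3) and Chebyshev's inequality, the probability that for some $j$ the $j$th query has norm less than $R+2$ and $(U^*x,U^*x')$ is not $j$-small is at most
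$$\frac{LM(R+2)^2}{\delta^2(n-M)}.$$
This is at most $1/4$ for large $n$. Outside this event the auxiliary and true runs agree by (C1), and the output violates (5.1) by (C2).

At points of norm at most $R$, the proximal normals to $D$ have the form $(U\xi,U\xi')$, with $(\xi,\xi')$ a proximal normal to $D_0$. It therefore suffices to construct a chain of length at least (6.1), within distance $1$ of the origin, such that
$$|\xi|\ge\theta|(\xi,\xi')|\quad\text{for every sum }(\xi,\xi')\text{ of }k\text{ proximal normals to }D_0.\tag{6.2}$$

*The case $k\le1/\theta$.* Put
$$\sigma=\theta\sqrt{2k},\quad q=1-64\sigma^2>\tfrac12,\quad a_i=q^i,\quad\ell_i=32\sigma a_{i-1},\quad L=\Big\lfloor\frac{\log(1/\varepsilon)}{256k\theta^2}\Big\rfloor.$$
Then $L$ is at least (6.1). Also $a_L\ge\varepsilon$, because $\log(1/q)\le2(1-q)$. Choose $M$ with $a_M^2\le a_L^2/2$, and put $\delta=\ell_M/2$.

On the set where $z_i\ge-\ell_i$ for all $i$, define
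$$f(z)=a_m+\sigma(\ell_m-z_m),\qquad m=\text{the first index with }z_m<\ell_m,$$
and put $f(z)=0$ if there is no such index. The displayed value lies in $(a_m,a_{m-1}]$. So $f$ is the maximum over $i$ of the functions equal to $a_i+\sigma(\ell_i-z_i)$ for $z_i<\ell_i$ and to $0$ otherwise. It is thus lower semicontinuous, and nonincreasing in each variable. Writing $t=z_1'$, let
$$D_0=\{(z,z'):z_i\ge-\ell_i\text{ for all }i,\ |t|\ge f(z)\}.$$
Its distance from the origin is at most $f(0)\le1$.

A proximal normal to $D_0$ has the form $(\xi,\tau e_1)$, and $\xi\le0$ coordinatewise by monotonicity. Where $f(z)=0$ we have $\tau=0$. Elsewhere, short moves in both directions $(e_m,\pm\sigma e_1)$ stay in $D_0$, so $\xi_m\le-\sigma|\tau|$. In a sum $(\xi,\tau e_1)$ of $k$ normals there are consequently at most $k$ coordinates of $\xi$ whose absolute values add up to at least $\sigma|\tau|$. Hence $|\xi|^2\ge\sigma^2\tau^2/k=2\theta^2\tau^2$, which gives (6.2).

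Now let $(z,z')$ be $j$-small, with $j\le L$. The first component $\tilde z$ of a nearest point minimizes
$$|\tilde z-z|^2+(f(\tilde z)-|t|)_+^2.\tag{6.3}$$
We claim that $\tilde z_j<\ell_j$. Suppose not. Let $m\ne j$ be the first index with $\tilde z_m<\ell_m$, taking $m=M+1$ if there is none. Reset $\tilde z_i$ to $z_i$ for all $i\ge j$.

If $m<j$, this lowers the first term of (6.3) and leaves the second unchanged. If $m>j$, it lowers the first term by at least
$$\tfrac14\sum_{j\le i<m}\ell_i^2>2(a_{j-1}^2-a_{m-1}^2).$$
It raises the second term by at most $a_{j-1}^2-a_m^2$ when $m\le M$, and by at most $a_{j-1}^2$ when $m=M+1$. Both quantities are at most $2(a_{j-1}^2-a_{m-1}^2)$: the first because the differences $a_{i-1}^2-a_i^2$ decrease, the second by the choice of $M$. In every case (6.3) is lowered, a contradiction.

Since $\tilde z_j<\ell_j$, the coordinates beyond $j$ do not affect $f(\tilde z)$, and so they are not moved. The same displacement leads into $D_0$ from any other $j$-small point with the same first $j$ coordinates. This proves (C1). For $j=L$ and $t=0$, the distance to $D_0$ is at least $f(\tilde z)>a_L\ge\varepsilon$, which proves (C2).

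*The case $k>1/\theta$.* Put $q=1-2\theta$, $\delta=\varepsilon/2$ and $L=M=1+\lfloor\log(1/\varepsilon)/(8\theta)\rfloor$. Then $L$ exceeds (6.1), and $q^{L-1}\ge\sqrt\varepsilon$. Define
$$g_1(\zeta)=1-\zeta_1,\qquad g_i(\zeta)=q\zeta_{i-1}-\zeta_i-2\varepsilon\quad(2\le i\le M).$$
Let $C_1$ be the set where $g_i\le0$ for odd $i$, and $C_2$ the set where $g_i\le0$ for even $i$. Put
$$D_0=\{(z,z'):z+z'\in C_1,\ z-z'\in C_2\}.$$
The map $(z,z')\mapsto(z+z',z-z')$ is $\sqrt2$ times an isometry, and constraints of the same parity involve disjoint coordinates. A projection on $D_0$ is therefore made one constraint at a time. At a $j$-small point all constraints with $i>j$ already hold, so (C1) is satisfied. The distance of $D_0$ from the origin is $1/\sqrt2$.

Any sum of normals has the form $(y+y',y-y')$, where $y$ and $y'$ are the sums of $\lambda_i\nabla g_i$ over odd and even $i$ respectively. Its norm is at most $2|\lambda|$. The $i$th coordinate of $y+y'$ is $q\lambda_{i+1}-\lambda_i$, with $\lambda_{M+1}=0$. So $|y+y'|\ge(1-q)|\lambda|=2\theta|\lambda|$, which gives (6.2).

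Finally, if $\operatorname{dist}((z,0),D_0)\le\varepsilon$, then $g_i(z)\le2\varepsilon$ for all $i$. Since $\varepsilon\le\theta^3$, it follows that
$$z_L\ge q^{L-1}-\frac{4\varepsilon}{1-q}\ge\sqrt\varepsilon-\frac{2\varepsilon}\theta>\delta .$$
This proves (C2). ■

**COROLLARY 6.1.1.** *Let $\theta\le1/300$, $\varepsilon\le\theta^3$ and $2000/\theta\le R<\infty$. Consider the systems (1.1), in all dimensions, for which $r(0)\le1$ and (1.3) holds for any $k$ proximal normals at points of norm at most $R$. The worst-case number of projections that randomized methods need to achieve (5.1) with probability $3/4$ is*
$$\Theta\Big(\Big(\frac1{k\theta^2}+\frac1\theta\Big)\log\frac1\varepsilon\Big),$$
*with absolute constants, uniformly for $1\le k\le\infty$.*

*Proof.* Combine theorems 5.1 and 6.1. ■

*Remark 6.2.* The dimension in theorem 6.1 depends on $\varepsilon$, unlike that in theorem 3.1. We have not determined the best asymptotic rate in a fixed dimension when only $\theta_k(\bar x)>0$ is assumed and $1<k<\infty$. Nor have we shown that a deterministic method attains (5.2) for all $k$.
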